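# A Short Proof of a Corrected Threshold Theorem for Periodic Epidemic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the discrete-time susceptible-infected-susceptible (SIS) model on a periodic network. Gracy, Paré, Sandberg and Johansson state that, for strongly connected networks, the disease-free equilibrium (DFE) is globally asymptotically stable (GAS) exactly when the one-period linearization has spectral radius $r\le1$. We show that this can fail at $r=1$ if agents heal completely in one step. We prove it when all sufficiently long products of the linearized matrices are positive, which strong connectivity guarantees if complete healing is excluded. The proof consists of Perron's theorem and elementary inequalities, and it also gives $O(1/k)$ decay. Without any connectivity or positivity condition, we show that the DFE is globally exponentially stable (GES) exactly when $r<1$. In the same generality, a separate argument shows that it is GAS exactly when $r\le1$ and there is no nonzero periodic solution.

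## I. Introduction

Contact patterns follow daily and seasonal cycles, and so do many infection and healing rates. One would like to decide from the linearization alone whether an epidemic with such periodic parameters dies out. Away from the threshold, the linear terms settle the matter. At the threshold, all decay must come from the nonlinearity. The observation behind this paper is that, in a network that mixes, the nonlinear term on a single edge is enough.

### Related Works

The theorem in question is [1, Theorem 3]. It extends the static result of [2]; local stability below the threshold was obtained for a related periodic model in [3]. The sufficiency proof in [1] lifts the system to dimension $np$, invokes the existence of diagonal quadratic Lyapunov functions, and treats $r<1$ and $r=1$ separately. Necessity uses a second lifting and a linearization theorem.

Three other methods are used for such problems.

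- A linear Lyapunov function can be combined with LaSalle's principle; see [4] for continuous time and [5] for the discrete-time endemic equilibrium.
- Threshold theorems are available for monotone sublinear maps [6]. The present map, however, need not be monotone.
- Extremal norms and nonsmooth Lyapunov functions handle continuous-time switched SIS models [7].

Our proof of the threshold theorem uses no lifting, no Lyapunov or invariance theorem, no limit sets, and no monotonicity of the nonlinear map.

Several ingredients are borrowed. Comparison with the linearization by variation of constants is [7, Lemma 5.2], where it is also noted that this settles the subcritical case. Discrete-time static comparisons appear in [8, Proposition 2] and [9]. The maximum norm weighted by a Perron vector is classical, and primitivity is a familiar hypothesis for nonlinear matrix models [10]. The proof of our supplementary Theorem 3 begins with a LaSalle-type argument in the spirit of [4]. For continuous time and static undirected graphs, a sharp $1/(1+t)$ bound is presented in [11]. The step we have not seen elsewhere is the one-edge estimate (7)–(8).

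### Contributions

Under the periodicity, sign and step-size conditions of [1], we show the following.

(i) The DFE is GES if and only if $r<1$; see Theorem 1. This contains [1, Theorem 1 and Corollary 1].

(ii) As printed, [1, Theorem 3] is false, so some amendment is unavoidable; see Example 1.

(iii) Its conclusion holds, with an $O(1/k)$ bound, if there is an infection edge at each time and long products of the linearized matrices are positive; see Theorem 2, the main result. In particular, it suffices to make the bound $h\delta_i(k)\le1$ of [1] strict, with strong connectivity understood as in Assumption 5.

(iv) With no added hypothesis, a nonzero periodic solution is the only possible obstruction to GAS when $r\le1$; see Theorem 3. This result is not used for (i)–(iii).

### Outline

Sections II and III give the model and the tools. Sections IV and V treat exponential and asymptotic convergence, Section VI treats control, and Section VII concludes. The proofs of Theorems 1–3 are in the Appendix.

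### Notation

Inequalities between vectors or matrices are entrywise, and $A\gg0$ means that every entry is positive. We write $\|\cdot\|$ for the infinity norm, $\rho(\cdot)$ for the spectral radius, $e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Also, $\Omega=[0,1]^n$, $M_{k:s}=M(k-1)\cdots M(s)$ for $k>s$, and $M_{s:s}=I$.

## II. Problem Formulation

The infection levels of $n$ agents start in $\Omega$ and obey

$$
x_i(k+1)=(1-h\delta_i(k))\,x_i(k)+(1-x_i(k))\,h\sum_{j=1}^n\bar\beta_{ij}(k)x_j(k). \tag{1}
$$

Here $h>0$ is the step size, $\delta_i(k)$ is a healing rate, and $\bar\beta_{ij}(k)=\beta_i(k)a_{ij}(k)$ is an infection rate times an edge weight. Let $\bar B(k)=[\bar\beta_{ij}(k)]$ and $D(k)=\operatorname{diag}(\delta_i(k))$, and define

$$
M(k)=I-hD(k)+h\bar B(k),\qquad \ell_k(x)=h\operatorname{diag}(x)\bar B(k)x .
$$

Then (1) is a linear system with a quadratic loss:

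$$
x(k+1)=M(k)x(k)-\ell_k(x(k)). \tag{2}
$$

The DFE is $x=0$. We number the assumptions as in [1].

**Assumption 1.** $\bar B(k)$ and $D(k)$ have period $p$. ■

**Assumption 2.** All $\delta_i(k)$ and $\bar\beta_{ij}(k)$ are nonnegative. ■

**Assumption 3.** $h\delta_i(k)\le1$ and $h\sum_j\bar\beta_{ij}(k)\le1$ for all $i,k$. ■

The threshold quantity is

$$
r=\rho(M_{p:0}).
$$

It equals $\rho(M_{k+p:k})$ for every $k$, because $\rho(AB)=\rho(BA)$. Our objective is to determine the stability of the DFE from $r$.

## III. Preliminaries

Stability is understood relative to $\Omega$. The DFE is GAS if it is Lyapunov stable and every solution tends to $0$. It is GES if there are $\alpha>0$ and $\eta\in[0,1)$ such that all solutions satisfy $\|x(k)\|\le\alpha\eta^{k-s}\|x(s)\|$ for $k\ge s$.

We use the facts $\rho(A)^q\le\|A^q\|$ and $\|A^q\|^{1/q}\to\rho(A)$. We also use Perron's theorem: if $A\gg0$, then $Au=\rho(A)u$ for some $u\gg0$ [12, Chapters 5 and 8]. Theorems 1 and 2 need no other outside result.

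**Lemma 1.** Under Assumptions 1–3, $M(k)\ge0$, solutions remain in $\Omega$, and for $k\ge s$,

$$
x(k)=M_{k:s}x(s)-\sum_{t=s}^{k-1}M_{k:t+1}\ell_t(x(t))\le M_{k:s}x(s). \tag{3}
$$

If $x(0)=\theta\mathbf 1$ with $0<\theta\le1$, then for every $q\ge0$,

$$
\|x(qp)\|\ge\theta r^q\prod_{t<qp}\big(1-\|x(t)\|\big). \tag{4}
$$

■

*Proof:* We have $M(k)\ge h\bar B(k)\ge0$. The right side of (1) is a convex combination of two numbers in $[0,1]$, so $\Omega$ is invariant. Iterating (2) gives (3).

Since $\ell_t(x)\le\|x\|M(t)x$ on $\Omega$, we also have $x(t+1)\ge(1-\|x(t)\|)M(t)x(t)$. Iterating this and using $\|M_{p:0}^q\mathbf 1\|=\|M_{p:0}^q\|\ge r^q$ gives (4). □

Some results of [1] are phrased through the joint spectral radius $\rho(\mathcal M)$ of $\mathcal M=\{M(0),\dots,M(p-1)\}$. This is the limit, as $m\to\infty$, of the $m$th root of the largest norm of a product of $m$ members of $\mathcal M$. The powers of $M_{p:0}$ are such products, so

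$$
r\le\rho(\mathcal M)^p. \tag{5}
$$

## IV. Exponential Convergence to the DFE

Lemma 1 decides both cases away from the threshold.

**Theorem 1.** Under Assumptions 1–3, the DFE is GES if and only if $r<1$, and it is unstable if $r>1$. ■

*Proof:* See Appendix. □

By (5), we recover [1, Theorem 1].

**Corollary 1.** Under Assumptions 1–3, $\rho(\mathcal M)<1$ implies that the DFE is GES. ■

## V. Asymptotic Convergence to the DFE

For the threshold case, [1] adds two assumptions.

**Assumption 4.** For each $k$ there are $i\ne j$ with $\bar\beta_{ij}(k)>0$. ■

**Assumption 5.** Each $\bar B(k)$ is irreducible. ■

In [1], Assumption 5 is stated as strong connectivity of the contact graph and is used in the form above. The two agree when all $\beta_i(k)>0$. Theorem 3 and Corollary 3 below apply under either reading.

According to [1, Theorem 3], under Assumptions 1–5 the DFE is GAS if and only if $r\le1$. This needs a correction.

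**Example 1.** Let $n=2$, $p=h=1$, $D=I$ and $\bar B=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Assumptions 1–5 hold, $M=\bar B$, and $r=\rho(\mathcal M)=1$. Yet for every $\theta\in(0,1]$, equation (1) gives

$$
(\theta,0)\mapsto(0,\theta)\mapsto(\theta,0).
$$

Hence the DFE is not even locally attractive. ■

The two agents are never infected together, so the loss in (2) is always zero. The proof of [1, Proposition 4] deduces $x=0$ from the vanishing of an expression that has this loss as a factor, and that is the step which fails. The following condition rules out such behavior.

**Assumption 6.** There is $T$ such that $M_{k:s}\gg0$ whenever $k-s\ge T$. ■

Given Assumptions 1–5, it can fail only when some $h\delta_i(k)$ equals $1$ exactly.

**Lemma 2.** If Assumptions 1–5 hold and $h\delta_i(k)<1$ for all $i,k$, then Assumption 6 holds with $T=n-1$. ■

*Proof:* Each $M(k)$ is irreducible with positive diagonal. So for $z\ge0$, the support of $M(k)z$ contains that of $z$, strictly unless $z=0$ or $z\gg0$. Apply this repeatedly, starting from each coordinate vector. □

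We can now state the main result.

**Theorem 2.** Suppose that Assumptions 1–4 and 6 hold. This is the case, in particular, if Assumptions 1–5 hold and all $h\delta_i(k)<1$. Then the DFE is GAS if and only if $r\le1$. When $r\le1$, there are $C,\kappa>0$ and an integer $L\ge1$ such that every solution satisfies

$$
\|x(k)\|\le\frac{C\|x(0)\|}{1+\kappa\lfloor k/L\rfloor\,\|x(0)\|}. \tag{6}
$$

■

*Proof:* See Appendix. □

The idea is to bound the state by a multiple of the Perron vector and to look at one edge. If an endpoint lies well below the bound, there is slack. If neither does, both endpoints are infected and the edge causes a loss. In either case, Assumption 6 passes the gain on to every agent.

By (5), we obtain the corrected form of [1, Theorem 2].

**Corollary 2.** Under Assumptions 1–4 and 6, $\rho(\mathcal M)\le1$ implies that the DFE is GAS. ■

For static networks, no weaker correction is possible.

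**Proposition 1.** Under Assumptions 1–5 with $p=1$ and $r=1$, the DFE is GAS only if Assumption 6 holds. ■

*Proof:* See Appendix. □

It remains to account for the systems that Assumption 6 leaves out. For these, the threshold criterion can fail only through a periodic solution, as in Example 1.

**Theorem 3.** Under Assumptions 1–3, the DFE is GAS if and only if $r\le1$ and (1) has no nonzero periodic solution in $\Omega$, of any period. ■

*Proof:* See Appendix. □

When healing is never complete, this gives an explicit criterion with no connectivity requirement.

**Corollary 3.** Suppose that Assumptions 1–3 hold and all $h\delta_i(k)<1$. Then the DFE is GAS if and only if $r\le1$ and each agent $i$ has $\delta_i(k)>0$ for some $k$. ■

*Proof:* See Appendix. □

## VI. Distributed Control Strategy

The controller of [1] sets $\delta_i(k)=\sum_j\bar\beta_{ij}(k)+\gamma_i$ with $\gamma_i\ge0$. Write $\gamma=\min_i\gamma_i$.

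**Theorem 4.** Suppose that Assumptions 1–2 hold and that these healing rates satisfy $h\delta_i(k)\le1$. If $\gamma>0$, the DFE is GES. If $\gamma=0$ and the controlled system satisfies Assumptions 4 and 6, the DFE is GAS. ■

*Proof:* Assumption 3 holds, and row $i$ of $M(k)\ge0$ sums to $1-h\gamma_i$. Hence $r\le(1-h\gamma)^p$, and Theorems 1 and 2 apply. □

The first assertion is [1, Theorem 4], whose proof uses the same row sums. The second corrects [1, Corollary 4], to which Example 1 is also a counterexample.

## VII. Conclusion

Away from the threshold, the stability of the periodic SIS model follows from comparison with its linearization. At the threshold, under Assumptions 4 and 6, one edge reduces the problem to the scalar recursion $c_{q+1}\le c_q-\kappa c_q^2$. Without Assumption 6 the threshold criterion can fail, and nonzero periodic solutions account for every failure. We have not given an efficient test for such solutions in general networks with some $h\delta_i(k)=1$.

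## Appendix

### Proof of Theorem 1

If $r<1$, the powers of $M_{p:0}$ decay geometrically. By periodicity, $\|M_{k:s}\|\le\alpha\eta^{k-s}$ for some $\alpha>0$ and $\eta<1$, and (3) gives GES.

Conversely, assume GES. Take $x(0)=\theta\mathbf 1$ with $\theta>0$ so small that $\sum_t\|x(t)\|\le1/2$. The product in (4) is then at least $1/2$. So $\theta r^q/2\le\|x(qp)\|\to0$, and $r<1$.

If $r>1$, choose $\varepsilon\in(0,1)$ with $r(1-\varepsilon)^p>1$. If the solution from $\theta\mathbf 1$ satisfied $\|x(t)\|\le\varepsilon$ for all $t$, then (4) would make it unbounded. It therefore leaves the $\varepsilon$-ball, however small $\theta>0$ is. □

### Proof of Theorem 2

Necessity is part of Theorem 1, so let $r\le1$. Fix a multiple $L>T$ of $p$, and fix $i\ne j$ with $b:=h\bar\beta_{ij}(0)>0$. Both $M_{L:0}$ and $M_{L:1}$ are positive. Perron's theorem gives, after scaling, a vector $u\ge\mathbf 1$ with $M_{L:0}u=r^{L/p}u\le u$. Choose $\kappa>0$ so that each of the three positive vectors

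$$
M_{L:0}e_i,\qquad M_{L:0}e_j,\qquad bM_{L:1}e_i
$$

is at least $\kappa u$.

Let $c_q$ be the least number with $x(qL)\le c_qu$. Write $x=x(0)$, $c=c_0$ and $d=cu-x\ge0$. Since $u\ge\mathbf 1$, we have $c\le\|x\|\le1$, $c\le x_i+d_i$ and $c\le x_j+d_j$. Therefore

$$
c^2\le cx_i+d_i\le x_ix_j+d_j+d_i. \tag{7}
$$

In (3), keep only the loss on the chosen edge at time $0$, and only the entries $d_i,d_j$ of $d$:

$$
\begin{aligned}
x(L)&\le M_{L:0}(cu-d)-x_ix_j\,bM_{L:1}e_i\\
&\le cu-\kappa(d_i+d_j+x_ix_j)u\le(c-\kappa c^2)u .
\end{aligned} \tag{8}
$$

By periodicity the same holds on every block of $L$ steps, so

$$
c_{q+1}\le c_q-\kappa c_q^2\le\frac{c_q}{1+\kappa c_q}.
$$

The last expression increases with $c_q$, and induction gives $c_q\le\|x(0)\|/(1+\kappa q\|x(0)\|)$. For $0\le t<L$, (3) gives $x(qL+t)\le c_qM_{t:0}u$. This proves (6) with $C=\max_{t<L}\|M_{t:0}u\|$.

The bound (6) contains both stability and global attraction. The hypotheses are unchanged by a shift of time, so such a bound holds for each of the $p$ initial phases. □

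### Proof of Proposition 1

We use Frobenius' theorem [12, Chapter 8]. An irreducible matrix $M\ge0$ has a positive left eigenvector $w$ for $\rho(M)$. Unless all large powers of $M$ are positive, the indices split into at least two cyclically ordered classes, and $M_{ij}>0$ only if $i$ lies in the class following that of $j$.

Suppose Assumption 6 fails, and let $x(0)=e_1$. By (3), each $x(k)$ is supported in a single class. Since $h\bar B\le M$, we have $\bar\beta_{ij}=0$ within a class, so every loss vanishes. Thus $w^\top x(k)=w^\top M^ke_1=w_1>0$ for all $k$, and the DFE is not GAS. □

### Proof of Theorem 3

We use three standard facts.

- A nonnegative matrix has a nonzero nonnegative left eigenvector for its spectral radius [12, Chapter 8].
- Its principal submatrices have no larger spectral radius [12, Chapter 8].
- A continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point (Brouwer).

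Necessity follows from Theorem 1 and the definition of GAS. For sufficiency, let $r\le1$. Write $\Phi=M_{p:0}$, let $F:\Omega\to\Omega$ be the map $x(0)\mapsto x(p)$, and put $K=\bigcap_qF^q(\Omega)$. The sets $F^q(\Omega)$ are compact and nested, so each point of $K$ has a preimage in $K$.

If $K=\{0\}$, these sets shrink uniformly to $0$. By (3), $x(k)\to0$ uniformly over all initial states. Since (3) also bounds any fixed number of initial steps by a multiple of the initial norm, the DFE is GAS. It remains to find a nonzero periodic solution when $K\ne\{0\}$.

*Step 1: a conserved quantity.* Let $S$ be the set of coordinates that do not vanish identically on $K$. Let $\sigma\le1$ be the spectral radius of the principal submatrix of $\Phi$ on $S$. Let $w\ge0$ be a corresponding left eigenvector, extended by zero. For $x\in\Omega$ supported in $S$,

$$
w^\top F(x)\le w^\top\Phi x=\sigma w^\top x\le w^\top x. \tag{9}
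$$

The maximum $\mu$ of $w^\top x$ on $K$ is positive. By (9), any preimage in $K$ of a maximizer is a maximizer, and $\sigma=1$.

Follow such preimages backward. Two of the resulting points have their $0$'s in the same coordinates and their $1$'s in the same coordinates. Call them $y$ and $F^q(y)$, with $q\ge1$, and put

$$
Q=\{x\in\Omega:\ x_i=y_i\text{ whenever }y_i\in\{0,1\}\}.
$$

*Step 2: passing from $y$ to $Q$.* Let $\mathcal P$ be the set of nonnegative linear combinations of products of factors $x_j$ and $1-x_j$. A member of $\mathcal P$ that vanishes at $y$ vanishes on $Q$, because each of its terms has a factor that does.

The right side of (1) lies in $\mathcal P$. So does one minus it, which equals

$$
h\delta_ix_i+(1-x_i)\Big[\Big(1-h\sum_j\bar\beta_{ij}\Big)+h\sum_j\bar\beta_{ij}(1-x_j)\Big].
$$

The set $\mathcal P$ is closed under sums and products. Hence the entries of $x(k)$, $\mathbf 1-x(k)$ and $\ell_k(x(k))$, as functions of $x(0)$, all lie in $\mathcal P$. It follows that $F^q(Q)\subseteq Q$. It also follows that $F^t(x)$ is supported in $S$ for all $x\in Q$ and $t\ge0$, since $F^t(y)\in K$.

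By (3), the function

$$
g(x)=\sum_{t<q}w^\top\big(\Phi F^t(x)-F^{t+1}(x)\big)
$$

lies in $\mathcal P$ as well. On $Q$ it telescopes to $w^\top x-w^\top F^q(x)$, by the equality in (9) with $\sigma=1$. It vanishes at $y$, and therefore on $Q$.

*Step 3: the periodic solution.* We have shown that $F^q$ maps the nonempty compact convex set $\{x\in Q:w^\top x=\mu\}$ into itself. It has a fixed point there, which is nonzero because $\mu>0$. □

### Proof of Corollary 3

If $\delta_i(k)=0$ for all $k$, then $x_i(k)$ never decreases. Together with Theorem 1, this proves necessity.

For sufficiency, by Theorem 3 it is enough to exclude a nonzero periodic solution. Suppose one exists, and let $L$ be a common multiple of its period and $p$. Take any $i$ with $x_i(0)>0$. Since $h\delta_i(k)<1$, $x_i(k)$ stays positive. Agent $i$ heals at some time and $x_i(L)=x_i(0)$, so $(\bar B(t)x(t))_i>0$ for some $t<L$. Thus the $i$th entry of $\ell_t(x(t))$ is positive.

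The matrix $M_{L:t+1}$ has positive diagonal, so (3) gives $(M_{L:0}x(0))_i>x_i(0)$. This holds throughout the support of $x(0)$, and hence $M_{L:0}x(0)\ge\lambda x(0)$ for some $\lambda>1$. Iterating gives $\|M_{L:0}^m\|\ge\lambda^m$ for all $m$, which contradicts $r\le1$. □
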